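# Recovering Sparse Causal Structure under Arbitrary Latent Selection, up to $O(\log 1/\alpha)$ Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When latent selection depends on every variable, the conditioned graph of Chen, Zoeter and Mooij is complete, and so is the maximal ancestral graph. We show that most of the causal structure can still be recovered. Let a fraction $\alpha$ of a population be selected by an arbitrary unknown mechanism. We assume that the population's causal model has bounded degree, with cycles and latent common causes confined to acyclically ordered blocks of bounded size. We also assume that its conditional densities are bounded above and below, and that it satisfies a restricted form of strong faithfulness. Then penalized maximum likelihood, ignoring selection, recovers the Markov equivalence class with $O(\log 1/\alpha)$ local errors, and the unselected distribution within Kullback–Leibler divergence $O(\log 1/\alpha)$. The constants do not depend on the number $n$ of variables, and the order in $\alpha$ is optimal. For DAGs on finite state spaces, $O(\log n)$ samples suffice for the structural bound. The main tool is a quantitative Markov equivalence theorem: two such models whose equivalence classes differ in $k$ places have overlap at most $e^{-ck}$. We do not give an efficient algorithm in this generality.

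## 1 Introduction

Chen, Zoeter and Mooij (2024) convert a Structural Causal Model (SCM) with a latent selection event into an ordinary SCM for the selected subpopulation. In the graph, they join all ancestors of the selection nodes by bidirected edges. The construction requires the selection event to have a positive probability $\alpha$, but the resulting graph does not depend on the value of $\alpha$. This article shows that, in sparse positive models, this one number controls how much causal structure selection can create or conceal.

### 1.1 Motivation

Graphical treatments of selection are informative when the selection mechanism leaves part of the system untouched. For a latent mechanism this is hard to justify. The decision to join a volunteer cohort, for example, may depend on every recorded trait and on many unrecorded ones.

**Motivating questions.** Suppose that nothing is known about the selection mechanism.

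- **Q1.** How different can two causal structures be if they produce the same selected data?
- **Q2.** Can a learning method that ignores selection recover the structure and the distribution of the unselected population?
- **Q3.** Which learned edge directions and causal mechanisms can be trusted?

Chen, Zoeter and Mooij propose, as future work, to interpret the output of discovery algorithms under selection. Q2 and Q3 are quantitative forms of that problem.

**Example 1.1 (Volunteers).** Let $X_1,\dots,X_n$ be independent fair signs, with $n$ odd. If a person volunteers when $\sum_iX_i>0$, then $\alpha=1/2$ and every pair becomes dependent. Each covariance, however, is only about $-2/(\pi n)$. If a person volunteers when $X_1=X_2$, then again $\alpha=1/2$. The induced dependence is now perfect, but it concerns one pair.

The example suggests that selection has a fixed budget. Indeed, the selected law $Q$ and the population law $P$ satisfy $\mathrm{KL}(Q\|P)\le\log(1/\alpha)$, which readily limits the dependence that selection can *create*.

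The harder problem is to limit the dependence that selection can *conceal*. The law $Q$ need not be faithful to the graph. Unless influence decays with distance, its local marginals need not resemble those of $P$. A competing explanation of $Q$ may also use a different causal order. Our main results assume neither decay of influence nor a known order.

### 1.2 Contribution

We work with $d$-local graphs (bounded degree, with cycles and confounding inside bounded blocks) and $\beta$-positive laws (bounded conditional densities). Under restricted strong faithfulness of the *unselected* population, we prove the following, with constants independent of $n$.

1. Two populations that give the same selected law have equivalence classes differing in $O(\log 1/\alpha)$ places (Theorem 3.1, Corollary 3.2).
2. Penalized likelihood attains this bound without knowing $\alpha$. It also estimates $P$ within divergence $O(\log 1/\alpha)$ in both directions (Theorem 3.4).
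3. For DAGs on finite state spaces, a mutual-information score attains the structural bound from $O(\log n)$ samples. Up to Markov equivalence, the wrong parent sets lie on $O(\log 1/\alpha)$ directed paths (Theorem 3.5, Proposition 3.6).
4. The order $\log(1/\alpha)$ cannot be improved (Proposition 3.7).

Where faithfulness fails, the structural bounds increase by a constant times the number of weak features of the graph.

### 1.3 Connections to related work

FCI (Spirtes, Meek and Richardson, 1995) is sound under selection, given faithfulness. Colombo et al. (2012) prove high-dimensional consistency when the graph *after* selection is sparse. Chen and Mooij (2026) give complete identification results for ancestral graphs under selection, and Carey et al. (2025) characterize interventional equivalence. Recovery of the unselected population has been studied under graphical restrictions on the selection mechanism (Bareinboim, Tian and Pearl, 2014; Evans and Didelez, 2015). In our setting the graph after selection may be complete.

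Other approaches exploit the form of the selection. Frot, Nandy and Maathuis (2019) use low-rank structure in Gaussian models. Qiu et al. (2026) use score matching under hard selection. Truncated statistics (Daskalakis et al., 2018) also measures difficulty by the retained mass $\alpha$, in parametric families. We allow every selection mechanism, so exact recovery is impossible and the object of study is the number of errors.

Cheng et al. (2018) learn Bayesian networks of known structure under a small contamination. Daskalakis and Pan (2017) bound Hellinger distance from above by local distances, for a common DAG or for two trees. Canonne et al. (2017) test networks of unknown structure under non-degeneracy assumptions. We need a *lower* bound on separation that grows linearly with the number of structural differences between two graphs. We are not aware of an earlier bound of this kind.

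Several ingredients are known. The divergence budget for conditioning is classical (see Csiszár, 1984). Parametrizing sets are studied by Hu and Evans (2020). The signed factorization in Lemma A.2 belongs to the theory of imsets (Studený, 2005; Andrews et al., 2022; Hu and Evans, 2024). Our faithfulness condition is a variant of restricted strong faithfulness (Uhler et al., 2013). Without selection, $\ell_0$-penalized likelihood for Gaussian DAGs was analysed by van de Geer and Bühlmann (2013).

### 1.4 Outline

Section 2 defines the model class. Section 3 states the main results and their limits, and Section 4 gives two applications. The proofs are in Appendix A.

## 2 Preliminaries and notation

### 2.1 SCMs with a selection mechanism

Let $M$ be a simple SCM (Bongers et al., 2021) with $n\ge2$ observed variables $X_V$. Let $\{X_S\in\mathcal S\}$ be a latent selection event of probability at least $\alpha$. Write
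$$P=\mathrm P_M(X_V),\qquad Q=\mathrm P_M(X_V\mid X_S\in\mathcal S),\qquad K=\log(1/\alpha).$$
Thus $Q$ is the observed law of the conditioned SCM $M_{|\mathcal S}$. Since $Q\le P/\alpha$,
$$\mathrm{KL}(Q\|P)\le K. \tag{1}$$
Conversely, every $Q\le P/\alpha$ arises by selection: accept a unit with probability $\alpha\,dQ/dP$.

Each state space is standard Borel and carries a reference probability measure $\mu_v$. Lower-case letters denote densities with respect to $\mu=\bigotimes_v\mu_v$, and statements about them hold almost everywhere. We write $p_A$ for a marginal density, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $I_P$ for conditional mutual information under $P$. Define
$$\Delta(P,P')=-2\log\int\sqrt{pp'}\,d\mu .$$
If $R$ has density proportional to $\sqrt{pp'}$, then every law $N$ satisfies
$$\mathrm{KL}(N\|P)+\mathrm{KL}(N\|P')=2\,\mathrm{KL}(N\|R)+\Delta(P,P'). \tag{2}$$

### 2.2 Graphs

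The law $P$ satisfies the global Markov property ($m$-separation) for an acyclic directed mixed graph (ADMG) on $V$. One such graph is the acyclification of the causal graph of $M$ marginalized to $V$ (Bongers et al., 2021).

**Definition 2.1 (Local graph).** A mixed graph is **$d$-local** if $V$ has an ordered partition into **blocks** such that:

1. bidirected edges stay inside blocks, and directed edges stay inside a block or point to a later one;
2. the **family** $T\cup\mathrm{pa}(T)$ of each block $T$ has at most $d$ nodes;
3. each node lies in the families of at most $d$ blocks.

Acyclification preserves this property, so feedback and confounding inside blocks are allowed. From now on graphs are ADMGs, and we fix a suitable partition for each $d$-local graph. Let $\mathcal D_d$ be the class of DAGs in which every node has at most $d-1$ parents and at most $d-1$ children. These are $d$-local with singleton blocks.

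A **district** is a connected component of the bidirected edges. Ancestor sets $\mathrm{an}(A)$ include $A$, and $G_A$ denotes an induced subgraph. A nonempty set $H$ is a **head** if no element of $H$ is a proper ancestor of another and $H$ lies in one district $D$ of $G_{\mathrm{an}(H)}$. Its **tail** is $\mathrm{tail}(H)=(D\cup\mathrm{pa}(D))\setminus H$.

**Definition 2.2 (Structural distance).** The **parametrizing sets** of $G$ are
$$\Pi(G)=\{H\cup U: H\text{ a head},\ U\subseteq\mathrm{tail}(H)\}.$$
Put $s(G)=|\Pi(G)|$ and $\delta(G,G')=|\Pi(G)\,\triangle\,\Pi(G')|$.

Two ADMGs are Markov equivalent exactly when $\delta(G,G')=0$ (Hu and Evans, 2020, Theorem 3.8). The pairs in $\Pi(G)$ are the adjacencies of the associated maximal ancestral graph, and an unshielded triple belongs to $\Pi(G)$ exactly when it is a collider (ibid., Propositions 3.4 and 3.6). So $\delta$ bounds the number of wrong adjacencies and of wrongly classified unshielded triples. In a DAG, heads are single nodes and tails are parent sets, so $s(G)=\sum_v2^{|\mathrm{pa}(v)|}$.

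### 2.3 Positivity and faithfulness

**Definition 2.3.** A law is **$\beta$-positive** if it has a positive density with $\beta\le p(x_v\mid x_{V\setminus v})\le1/\beta$ for all $v$. We write $\mathcal N(G)$ for the $\beta$-positive laws that are globally Markov to $G$.

For a DAG in $\mathcal D_d$, kernels with values in $[\beta_0,1/\beta_0]$ give $\beta=\beta_0^{2d}$.

**Definition 2.4.** A set $Z\in\Pi(G)$ is **$\lambda$-weak** if $I_P(X_a;X_b\mid X_C)<\lambda$ for some distinct $a,b\in Z$ and some $C$ with
$$Z\setminus\{a,b\}\subseteq C\subseteq V\setminus\{a,b\},\qquad |C|\le2d.$$
Let $w_\lambda(P,G)$ be the number of $\lambda$-weak sets. We call $P$ **$\lambda$-faithful** to $G$ if there are none.

In every such triple, $a$ and $b$ are $m$-connected given $C$ (Hu and Evans, 2020, Propositions 3.3 and 3.6). For a DAG, the condition concerns only adjacent nodes, and pairs of parents conditioned on a common child.

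## 3 Theory

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that depends only on $d$ and $\beta$, and $x\asymp y$ if this holds in both directions. Throughout, $0<\lambda\le1$.

### 3.1 Comparing two causal models

**Theorem 3.1 (Main result I: quantitative Markov equivalence).** *Let $G,G'$ be $d$-local, $P\in\mathcal N(G)$ and $P'\in\mathcal N(G')$. Write $\delta=\delta(G,G')$ and $\Delta=\Delta(P,P')$. Then*
$$\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)\lesssim\Delta+\sqrt{\delta\Delta}. \tag{3}$$
*Moreover, there is a constant $c_0=c_0(d,\beta)\ge1$ such that*
$$\delta\le\frac{c_0}{\lambda^2}\,\Delta+2\big(s(G')-s(G)\big)+4\,w_\lambda(P,G). \tag{4}$$

Suppose both laws are $\lambda$-faithful, and name them so that $s(G')\le s(G)$. Then (4) gives $\Delta\ge\lambda^2\delta/c_0$. Together with (1) and (2), this answers Q1.

**Corollary 3.2.** *In Theorem 3.1, let $P$ and $P'$ be $\lambda$-faithful to their graphs. Then*
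$$\int\min(p,p')\,d\mu\le\exp\!\big(-\lambda^2\delta/(2c_0)\big).$$
*If selections of probability at least $\alpha$ from $P$ and $P'$ give the same law, then $\delta\le2c_0\lambda^{-2}\log(1/\alpha)$.*

**Remark 3.3 (The causal factorization is needed).** Inequality (3) fails for positive undirected models of bounded degree, even on a common graph. Let $P$ be the low-temperature Ising model on a growing two-dimensional torus. Its mean spin $\bar X$ converges in law to $\pm m$ with equal probabilities, where $m>0$. Put $p'\propto p\,e^{t\bar x}$. Then $\mathrm{KL}(P\|P')\to\log\cosh(tm)$, which is unbounded in $t$, whereas
$$\Delta(P,P')\to\log\cosh(tm)-2\log\cosh(tm/2)\le\log2.$$

### 3.2 Learning while ignoring selection

For a $d$-local graph $G'$ and $P'\in\mathcal N(G')$, consider the penalized log-likelihood of the selected data,
$$J(G',P')=\mathrm E_Q\log p'-\tau\,s(G').$$
Maximizing $J$ uses $d$, $\beta$ and $\tau$. It uses no information about the selection.

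**Theorem 3.4 (Main result II: recovery under arbitrary selection).** *Let $G$ be $d$-local and $P\in\mathcal N(G)$, and let $Q$ arise from $P$ by any selection of probability at least $\alpha$. Let $0<\tau\le\lambda^2/c_0$, $\eta\ge0$ and $w=w_\lambda(P,G)$. Suppose that $\hat G$ is $d$-local, $\hat P\in\mathcal N(\hat G)$ and $J(\hat G,\hat P)\ge J(G,P)-\eta$. Then*
$$\delta(G,\hat G)\le\frac{3\log(1/\alpha)+2\eta}{\tau}+4w$$
*and*
$$\mathrm{KL}(P\|\hat P)+\mathrm{KL}(\hat P\|P)\lesssim\frac{\log(1/\alpha)+\eta+\tau w}{\sqrt\tau}.$$

The hypothesis on $J$ holds for any maximizer, up to error $\eta$, over a class of $d$-local graphs that contains $G$. This answers Q2. In particular, for fixed $d,\beta,\lambda,\tau,\eta$ and a $\lambda$-faithful population, the number of errors is $o(n)$ whenever $\alpha=e^{-o(n)}$.

The bound on $\mathrm{KL}(P\|\hat P)$ is an extrapolation result. Selection may remove whole regions of the state space, in which case $\mathrm{KL}(P\|Q)=\infty$.

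The theorem also applies to samples. Suppose each variable takes at most $k$ values. Every $\log p'$ is a sum of at most $n$ bounded functions of at most $d$ variables each. By Hoeffding's inequality, $O(n^2\eta^{-2}\log(n/\zeta))$ independent draws from $Q$ estimate $J$ uniformly within $\eta/2$, with probability $1-\zeta$. The constant depends on $d,\beta,k$. The empirical maximizer then satisfies the hypothesis.

### 3.3 Directed acyclic graphs

For DAGs there is a simpler score, and far fewer samples suffice. Let $\hat Q$ be the empirical law of $N$ independent draws from $Q$.

**Theorem 3.5 (Main result III: logarithmically many samples).** *Let $G\in\mathcal D_d$ and $P\in\mathcal N(G)$, with each variable taking at most $k$ values. Let $Q$ arise by any selection of probability at least $\alpha$, and let $0<\tau\le\lambda^2/c_0(d,\beta^{2d})$. Let $\hat G$ maximize*
$$\sum_{v}I_{\hat Q}\big(X_v;X_{\mathrm{pa}_{G'}(v)}\big)-\tau\,s(G')\qquad\text{over }G'\in\mathcal D_d.$$
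*There is $N_0=N_0(d,k,\tau)$ such that, for $0<\zeta<1/2$ and $N\ge N_0\log(n/\zeta)$, with probability at least $1-\zeta$,*
$$\delta(G,\hat G)\le\frac{2(d^4+3)\log(1/\alpha)}{\tau}+8\,w_\lambda(P,G).$$

One false collider can orient arbitrarily many edges, so a bound on $\delta$ does not bound the number of wrong directions. The next result shows that these errors spread only along paths. A single node counts as a path.

**Proposition 3.6 (Orientation errors).** *For $G,\hat G\in\mathcal D_d$, there are a DAG $G^*$ Markov equivalent to $\hat G$ and at most $2^{d-1}\delta(G,\hat G)$ directed paths of $G$ such that $\mathrm{pa}_{G^*}(v)=\mathrm{pa}_G(v)$ for every $v$ off these paths.*

Consequently, if $u\to v$ occurs in all DAGs equivalent to $\hat G$ and $v$ is off these paths, then $u\to v$ is a true edge.

### 3.4 Optimality and caveats

**Proposition 3.7 (Lower bound).** *There is an absolute constant $\lambda_0>0$ with the following property. Let $d\ge3$, $m,\ell\ge1$ and $n\ge m(\ell+4)$. There are $G,G'\in\mathcal D_3$ and $\frac15$-positive binary laws $P,P'$, Markov and $\lambda_0$-faithful to them, such that:*

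1. *$P'$ arises from $P$ by a selection of probability $3^{-m}$;*
2. *$\delta(G,G')=6m$, and for $\ell=1$ we have $\Delta(P,P')=cm$ with an absolute constant $c>0$;*
3. *each graph is the only DAG in its equivalence class, and $G'$ reverses $m$ disjoint directed paths of $G$ with $\ell$ nodes each.*

Take $\ell=1$ and $m=\min(\lfloor n/5\rfloor,\lfloor\log_3(1/\alpha)\rfloor)$. Data with law $P'$ are compatible with both populations. Hence every estimator, at every sample size, has expected structural error at least $3m$ for one of them. By (2), it also has expected divergence at least $cm/2$ from one of them. Part 3 shows that an estimator which is correct without selection can be made to reverse whole paths.

**The penalty must not vanish.** The BIC penalty per observation tends to zero as $N\to\infty$. Under the first selection in Example 1.1, joining two isolated nodes always increases the likelihood. BIC therefore eventually returns at least $(n-1)/2$ false edges.

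**Hubs must be excluded.** Bounded in-degree and bounded kernels are not enough. Let $h,u_1,\dots,u_m$ be independent fair signs. Let each further sign $v_i$ have conditional density
$$1+\tfrac18(1+h)(2+u_i)v_i\qquad\text{or}\qquad 1+\tfrac14(1+h)v_i$$
in the first and second model respectively. For fixed $d$, both models are $\lambda$-faithful uniformly in $m$: up to symmetry, Definition 2.4 involves finitely many mutual informations, and all are positive. The two graphs have $\delta=2m=n-1$. Yet selecting $h=-1$, with $\alpha=1/2$, gives the same law in both.

## 4 Applications

### 4.1 Causal mechanisms under latent selection

The next result completes the answer to Q3. It applies both to the whole population and to the conditioned SCM.

**Corollary 4.1.** *In Theorem 3.4, suppose that $G\in\mathcal D_d$ is the causal graph of $M$ marginalized to $V$, that $\hat G\in\mathcal D_d$, and that $w=0$. Let $V_0$ be the set of nodes off the paths of Proposition 3.6. Then*
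$$\sum_{v\in V_0}\big\|\hat p(x_v\mid x_{\mathrm{pa}(v)})-p_M(x_v\mid \mathrm{do}(x_{\mathrm{pa}(v)}))\big\|^2\lesssim K+\eta,$$
$$\sum_{v\in V}\ \sup_{x_{\mathrm{pa}(v)}}\mathrm{KL}\Big(\mathrm P_{M_{|\mathcal S}}(X_v\mid\mathrm{do}(x_{\mathrm{pa}(v)}))\,\Big\|\,\mathrm P_M(X_v\mid\mathrm{do}(x_{\mathrm{pa}(v)}))\Big)\le K.$$

Thus all but $O((K+\eta)/\varepsilon^2)$ of the fitted mechanisms in $V_0$ are accurate to $\varepsilon$ in $L^1(\mu)$, for both populations. As in Chen, Zoeter and Mooij, an intervention in $M_{|\mathcal S}$ describes potential outcomes of the units that were actually selected.

### 4.2 Constraint-based discovery under latent selection

If each exogenous variable has bounded reach, ordinary low-order tests are also robust. This simpler result needs no block structure, positivity or faithfulness.

**Proposition 4.2.** *Suppose that each observed variable takes at most $k$ values. Suppose also that, in the solution function of $M$, each exogenous variable enters at most $\kappa$ observed variables. For every $r\in\mathbb N$ and $\varepsilon>0$, there is $B\subseteq V$ with $|B|\le c(k,\kappa,r,\varepsilon)\,K$ such that*
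$$\big|I_Q(X_a;X_b\mid X_C)-I_P(X_a;X_b\mid X_C)\big|\le\varepsilon$$
*for all distinct $a,b\notin B$ and all $C\subseteq V\setminus\{a,b\}$ with $|C|\le r$.*

The set $C$ may meet $B$. Consider the polynomial-time rule that joins $a$ and $b$ when $\min_{|C|\le r}I(X_a;X_b\mid X_C)$ exceeds a threshold. Outside $B$, selection does not change its output, except at pairs whose population value is within $\varepsilon$ of the threshold.

## 5 Discussion

The conditioned graph records every dependence that selection could produce. For local, positive and faithful models, we have shown that a selection of probability $\alpha$ can counterfeit or conceal only $O(\log 1/\alpha)$ features of the equivalence class at once. The theorems bound the number of errors but do not locate them.

Several questions remain open. We do not know whether the bound of Theorem 3.4 can be attained in polynomial time. The constant $c_0$ is large, and we do not claim that the dependence on $\lambda$ is optimal. Positivity excludes deterministic mechanisms and dependent Gaussian variables. Finally, we do not know whether the block condition can be weakened to bounded degree and bounded district size.

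## Appendix A: Proofs

### A.1 Local expansions

**Lemma A.1.** *If $R$ is $\gamma$-positive, then $\gamma^{|A|}\le r(x_A\mid x_C)\le\gamma^{-|A|}$ for disjoint $A,C$. If $f_1,f_2$ are densities on a probability space with values in $[\gamma,1/\gamma]$, then $\mathrm{KL}(f_1\|f_2)$, $\|f_1-f_2\|^2$ and $\|\log f_1-\log f_2\|^2$ agree up to factors that depend only on $\gamma$.*

*Proof.* Each $r(x_v\mid x_C)$ is an average of $r(x_v\mid x_{V\setminus v})$, and the chain rule gives the first claim. For the second, write $\mathrm{KL}(f_1\|f_2)=\int f_2\,\psi(f_1/f_2)$ with $\psi(t)=t\log t-t+1$. On $[\gamma^2,\gamma^{-2}]$, the functions $\psi(t)$, $(t-1)^2$ and $(\log t)^2$ are comparable. ∎

We use the following standard consequence of the global Markov property (Richardson, 2003).

> **(M)** Let $A$ be ancestral and let $Y,Y'\subseteq A$ be disjoint. If no set $D\cup\mathrm{pa}(D)$, with $D$ a district of $G_A$, meets both $Y$ and $Y'$, then $X_Y$ and $X_{Y'}$ are independent given $X_{A\setminus(Y\cup Y')}$.

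Indeed, a shortest $m$-connecting path would lie in $A$ and have only colliders in its interior. Its endpoints would then lie in one such set.

Write $T^-$ for the union of the blocks before $T$. Apply (M) with $A=T^-\cup T$ and $Y=T$. It shows that, for $P\in\mathcal N(G)$, each factor of $p=\prod_Tp(x_T\mid x_{T^-})$ depends only on the family of $T$. The chain rule gives
$$\mathrm{KL}(R\|P)=\sum_T\mathrm{KL}_T(R\|P),\qquad \mathrm{KL}_T(R\|P)=\mathrm E_R\log\frac{r(x_T\mid x_{T^-})}{p(x_T\mid x_{T^-})}. \tag{5}$$

For a set function $\varphi$ with values in a vector space, put $m_Z(\varphi)=\sum_{U\subseteq Z}(-1)^{|Z\setminus U|}\varphi(U)$. For disjoint sets $H\ne\emptyset$ and $B$, Möbius inversion gives
$$\sum_{U\subseteq B}m_{H\cup U}(\varphi)=\sum_{\emptyset\ne W\subseteq H}(-1)^{|H\setminus W|}\big(\varphi(W\cup B)-\varphi(B)\big). \tag{6}$$

A **term** of $G$ is a pair $t=(W,H)$, where $H$ is a head and $\emptyset\ne W\subseteq H$. For a positive density $r$, define
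$$\epsilon_t=(-1)^{|H\setminus W|},\qquad \ell_t(r)=\log r(x_W\mid x_{\mathrm{tail}(H)}),\qquad L_G(r)=\sum_t\epsilon_t\,\ell_t(r).$$
A head lies in one block, and its tail lies in the family of that block. Hence each parametrizing set lies in a family, and each block carries at most $3^d$ terms.

**Lemma A.2.** *Let $G$ be $d$-local, $P\in\mathcal N(G)$, and let $R$ be $\beta^2$-positive. Then:*

1. *$L_G(r)=\sum_{Z\in\Pi(G)}m_Z(\varphi)$, where $\varphi(U)=\log r_U$;*
2. *$L_G(p)=\log p$;*
3. *$\sum_t\|\ell_t(r)-\ell_t(p)\|^2\lesssim\mathrm{KL}(R\|P)$.*

*Proof.* Let $\mathrm{bar}(Z)$ consist of the nodes of $Z$ that have no proper descendant in $Z$.

(1) A parametrizing set $Z=H\cup U$ determines its head, because $H=\mathrm{bar}(Z)$. Apply (6) with $B=\mathrm{tail}(H)$ and sum over heads.

(2) Take $\varphi(U)=\log p_U$, so that $\log p=\sum_{Z\neq\emptyset}m_Z(\varphi)$. Group the sets $Z$ by $H=\mathrm{bar}(Z)$, and put $A=\mathrm{an}(H)$. The group of $H$ consists of all $Z$ with $H\subseteq Z\subseteq A$. By (6), it contributes
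$$\sum_{W\subseteq H}(-1)^{|H\setminus W|}\log p(x_W\mid x_{A\setminus H}). \tag{7}$$
No node of $H$ has a child in $A$.

If $H$ is a head, (M) lets us replace $A\setminus H$ by $\mathrm{tail}(H)$ in (7). Otherwise, let $H_1$ be the nonempty intersection of $H$ with one district of $G_A$, and let $H_2=H\setminus H_1\neq\emptyset$. By (M), $X_{H_1}$ and $X_{H_2}$ are independent given $X_{A\setminus H}$. The logarithm in (7) is then a function of $W\cap H_1$ plus a function of $W\cap H_2$, so the alternating sum vanishes.

(3) Let $t=(W,H)$ with $H$ in the block $T$. The set $A=T^-\cup\mathrm{an}(H)$ is ancestral, and $H$ has no children in $A$. Since districts lie within blocks, the district of $H$ is the same in $G_A$ as in $G_{\mathrm{an}(H)}$. Thus (M) gives $p(x_W\mid x_{A\setminus H})=p(x_W\mid x_{\mathrm{tail}(H)})$.

Apply the chain rule inside $T$, taking first $(A\cap T)\setminus H$ and then $W$. Convexity and Lemma A.1 give
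$$\mathrm{KL}_T(R\|P)\ge\mathrm E_R\log\frac{r(x_W\mid x_{A\setminus H})}{p(x_W\mid x_{\mathrm{tail}(H)})}\ge\mathrm E_R\big[\ell_t(r)-\ell_t(p)\big]\asymp\|\ell_t(r)-\ell_t(p)\|^2.$$
Sum over the terms and use (5). ∎

### A.2 Proof of inequality (3)

Let $R$ have density proportional to $\sqrt{pp'}$. It is $\beta^2$-positive, and (2) gives
$$\mathrm{KL}(R\|P)+\mathrm{KL}(R\|P')=\Delta.$$
The idea is to evaluate both expansions at $R$. Everything that the two equivalence classes share then cancels exactly, even if their causal orders differ.

Put $a_t=\ell_t(r)-\ell_t(p)$ for terms of $G$, and $a'_t=\ell_t(r)-\ell_t(p')$ for terms of $G'$. Lemma A.2(3) gives
$$\sum_t\|a_t\|^2+\sum_t\|a'_t\|^2\lesssim\Delta. \tag{8}$$
Let $f=\log p-\log p'$ and $g=L_G(r)-L_{G'}(r)$. By Lemma A.2(2),
$$f=g-\sum_t\epsilon_ta_t+\sum_t\epsilon_ta'_t. \tag{9}$$

**Step 1: $\mathrm{Var}_\mu f\lesssim\Delta$.** Call two nodes linked if they share a family of $G$ or of $G'$. Each node is linked to fewer than $2d^2$ others. So $V$ splits into at most $2d^2$ classes, none of which contains a linked pair.

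For one class $I$, the variables $X_v$, $v\in I$, are conditionally independent given $X_{V\setminus I}$, under both $P$ and $R$. Hence
$$\Delta\ge\mathrm{KL}(R\|P)\ge\sum_{v\in I}\mathrm E_R\log\frac{r(x_v\mid x_{V\setminus v})}{p(x_v\mid x_{V\setminus v})}.$$
The last logarithm equals $-f/2$ plus a function of $x_{V\setminus v}$. Let $\mathrm{Var}_vf$ denote the variance of $f$ over $x_v\sim\mu_v$, with the other coordinates fixed. By Lemma A.1, the summand for $v$ is $\gtrsim\mathrm E_R\mathrm{Var}_vf$.

The function $\mathrm{Var}_vf$ depends only on the nodes linked to $v$. The marginal density of $R$ on those nodes is bounded below, so the summand is $\gtrsim\mathrm E_\mu\mathrm{Var}_vf$. Sum over the classes and apply the Efron–Stein inequality $\mathrm{Var}_\mu f\le\sum_v\mathrm E_\mu\mathrm{Var}_vf$.

**Step 2: $|\mathrm E_Pg-\mathrm E_Rg|\lesssim\sqrt{\delta\Delta}$.** Each $a_t$ shares variables with boundedly many others, and functions of disjoint sets of variables are independent under $\mu$. Hence $\mathrm{Var}_\mu(\sum_t\epsilon_ta_t)\lesssim\sum_t\|a_t\|^2$, and likewise for the $a'_t$. By (8), (9) and Step 1, $\mathrm{Var}_\mu g\lesssim\Delta$.

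By Lemma A.2(1), $g$ is a sum of $\delta$ functions, each of at most $d$ variables. Its orthogonal (Hoeffding) decomposition under $\mu$,
$$g-\mathrm E_\mu g=\sum_{A\ne\emptyset}g_A(x_A),$$
therefore has at most $2^d\delta$ nonzero components, all with $|A|\le d$. The densities $p_A$ and $r_A$ are bounded, so
$$|\mathrm E_Pg-\mathrm E_Rg|\lesssim\sum_A\|g_A\|\le\sqrt{2^d\delta\,\mathrm{Var}_\mu g}\lesssim\sqrt{\delta\Delta}.$$

**Step 3: the other summands of (9).** Write $\mathcal K=\mathrm{KL}(P\|P')=\mathrm E_Pf$, which is finite. Each of $\mathrm E_Ra_t$, $-\mathrm E_Pa_t$ and $\mathrm E_Ra'_t$ is an averaged divergence between the two conditional densities that define it. By Lemma A.1 and (8), the sum of these quantities over $t$ is $\lesssim\Delta$.

It remains to bound $\mathrm E_Pa'_t$ for a term $t=(W,H)$ of $G'$. Let $B$ be the tail of $H$ in $G'$. Then
$$\mathrm E_Pa'_t=\int p_B\,p'(x_W\mid x_B)\,a'_t\,d\mu+\int p_B\,\big[p(x_W\mid x_B)-p'(x_W\mid x_B)\big]\,a'_t\,d\mu .$$
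The first integral is minus an averaged divergence between $p'(\cdot\mid x_B)$ and $r(\cdot\mid x_B)$. Lemma A.1 therefore gives
$$|\mathrm E_Pa'_t|\lesssim\|a'_t\|^2+\|\ell_t(p)-\ell_t(p')\|\,\|a'_t\|.$$
Apply Lemma A.2(3) to the graph $G'$ and its law $P'$, with $P$ in the role of $R$. This gives $\sum_t\|\ell_t(p)-\ell_t(p')\|^2\lesssim\mathcal K$. By the Cauchy–Schwarz inequality and (8),
$$\sum_t|\mathrm E_Pa'_t|\lesssim\Delta+\sqrt{\mathcal K\Delta}.$$

**Step 4.** We have $\mathrm E_Rf=\mathrm{KL}(R\|P')-\mathrm{KL}(R\|P)\le\Delta$. Applying $\mathrm E_P-\mathrm E_R$ to (9), and using Steps 2 and 3, gives
$$\mathcal K\lesssim\Delta+\sqrt{\delta\Delta}+\sqrt{\mathcal K\Delta}.$$
Since $c\sqrt{\mathcal K\Delta}\le\mathcal K/2+c^2\Delta/2$, it follows that $\mathcal K\lesssim\Delta+\sqrt{\delta\Delta}$. Exchanging the two models proves (3). ∎

### A.3 Proof of inequality (4)

We first show that
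$$|\Pi(G)\setminus\Pi(G')|\le w_\lambda(P,G)+d^22^d\,\mathrm{KL}(P\|P')/\lambda. \tag{10}$$
Let $Z\in\Pi(G)\setminus\Pi(G')$ be a set that is not $\lambda$-weak. In the following argument, graphical notions refer to $G'$.

Let $T$ be the last block that meets $Z$, and put $A=T^-\cup\mathrm{an}(Z)$. Choose $b\in Z\cap T$ with no proper descendant in $Z$. Then $b$ has no child in $A$. Let $D$ be the district of $b$ in $G'_A$, which is also its district in $G'_{\mathrm{an}(Z)}$. Put $F=D\cup\mathrm{pa}(D)$.

Suppose that $Z\subseteq F$. The nodes of $\mathrm{bar}(Z)$ have no children in $\mathrm{an}(Z)$, so they lie in $D$. Then $\mathrm{bar}(Z)$ is a head with tail $F\setminus\mathrm{bar}(Z)$. This gives $Z\in\Pi(G')$, a contradiction. Hence there is a node $a\in Z\setminus F$.

By (M), $p'(x_b\mid x_{A\setminus b})$ depends only on $x_F$. Put $C=(F\cup Z)\setminus\{a,b\}$, so that $|C|\le2d$. The chain rules for divergence and mutual information give
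$$\mathrm{KL}_T(P\|P')\ge\mathrm E_P\log\frac{p(x_b\mid x_{A\setminus b})}{p'(x_b\mid x_{F\setminus b})}\ge I_P(X_b;X_{A\setminus F}\mid X_{F\setminus b})\ge I_P(X_a;X_b\mid X_C)\ge\lambda .$$
By (5), at most $\mathrm{KL}(P\|P')/\lambda$ blocks satisfy this inequality. Each of them meets at most $d^2$ families of $G$, and hence at most $d^22^d$ members of $\Pi(G)$. This proves (10).

Now $\delta=2|\Pi(G)\setminus\Pi(G')|+s(G')-s(G)$. By (3) and (10), for some $c=c(d,\beta)\ge1$,
$$\delta\le\frac c\lambda\big(\Delta+\sqrt{\delta\Delta}\big)+s(G')-s(G)+2w_\lambda(P,G).$$
Use $(c/\lambda)\sqrt{\delta\Delta}\le\delta/2+c^2\Delta/(2\lambda^2)$ and $\lambda\le1$. This gives (4) with $c_0=c^2+2c$. ∎

### A.4 Proof of Theorem 3.4

Put $L=\mathrm{KL}(Q\|\hat P)$ and $\delta=\delta(G,\hat G)$. The hypothesis on $J$ and (1) give
$$\tau\big(s(\hat G)-s(G)\big)\le K+\eta-L.$$
By (2), $\Delta(P,\hat P)\le K+L$. Multiply (4) by $\tau$ and use $\tau c_0\le\lambda^2$:
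$$\tau\delta\le(K+L)+2(K+\eta-L)+4\tau w.$$
Thus $\tau\delta+L\le3K+2\eta+4\tau w$. This proves the first claim, and it also gives
$$\Delta(P,\hat P)\le4K+2\eta+4\tau w. \tag{11}$$
Insert both bounds into (3). Since $\tau\le1$, the second claim follows. ∎

### A.5 Proof of Theorem 3.5

Let $\mathrm{Sc}(G')$ be the score of the theorem, computed from $Q$ in place of $\hat Q$. Put
$$\Lambda(G')=\mathrm E_Q\log\frac{q}{\prod_vq(x_v\mid x_{\mathrm{pa}_{G'}(v)})}.$$
This is the least divergence from $Q$ to a law that is Markov to $G'$, so $\Lambda(G)\le K$. Also, $\mathrm{Sc}(G')$ equals $-\Lambda(G')-\tau s(G')$ plus a constant.

**A positive approximation.** Fix $G'\in\mathcal D_d$ and let $A_v=\{v\}\cup\mathrm{pa}_{G'}(v)$. Draw $X_{V\setminus A_v}$ from $Q$, and then draw $X_{A_v}$ from its conditional law under $P$. Let $\nu_v$ be the resulting law of $X_{A_v}$.

Its conditional density of $x_v$ given $x_{\mathrm{pa}_{G'}(v)}$ is an average of $p(x_v\mid x_{V\setminus v})$, and so lies in $[\beta,1/\beta]$. The product of these kernels is a $\beta^{2d}$-positive law $P'$ that is Markov to $G'$. By the chain rule,
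$$\mathrm{KL}(Q\|P')\le\Lambda(G')+\sum_v\mathrm{KL}(Q_{A_v}\|\nu_v).$$

Say that $u$ and $v$ conflict if some family of $G$ meets both $A_u$ and $A_v$. Each node conflicts with at most $d^4$ nodes, itself included. So $V$ splits into at most $d^4$ classes in which no two distinct nodes conflict.

For one class $I$, let $O=V\setminus\bigcup_{v\in I}A_v$. Under $P$, the variables $X_{A_v}$, $v\in I$, are independent given $X_O$. Moreover, $\nu_v$ is the $Q$-average of $P_{A_v}(\cdot\mid X_O)$. Superadditivity of divergence against a product, followed by convexity, gives
$$K\ge\sum_{v\in I}\mathrm E_Q\,\mathrm{KL}\big(Q_{A_v}(\cdot\mid X_O)\,\|\,P_{A_v}(\cdot\mid X_O)\big)\ge\sum_{v\in I}\mathrm{KL}(Q_{A_v}\|\nu_v).$$
Summing over the classes and using (2), we obtain $\Delta(P,P')\le\Lambda(G')+(d^4+1)K$.

**Growth of the score.** Apply (4) with $\beta^{2d}$ in place of $\beta$. With $\delta=\delta(G,G')$ and $w=w_\lambda(P,G)$,
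$$\mathrm{Sc}(G)-\mathrm{Sc}(G')\ge\Lambda(G')-K+\tau\big(s(G')-s(G)\big)\ge\frac{\tau\delta}2-2\tau w-\frac{d^4+3}2K. \tag{12}$$

**Sampling error.** Apply (6) with $\varphi(U)$ equal to the entropy of $X_U$. It shows that, apart from the penalty, $\mathrm{Sc}(G)-\mathrm{Sc}(G')$ is a signed sum of at most $2^d\delta$ entropies, each of at most $d$ variables. The same identity holds for the empirical score.

By Hoeffding's inequality, a union bound and uniform continuity of entropy, $N_0\log(n/\zeta)$ samples estimate all these entropies within $2^{-d-2}\tau$, with probability at least $1-\zeta$. On this event, the error in the score difference is at most $\tau\delta/4$, simultaneously for all $G'$. The empirical score of $\hat G$ is at least that of $G$, so (12) gives
$$\frac{\tau\,\delta(G,\hat G)}4\le2\tau w+\frac{d^4+3}2K .\qquad∎$$

### A.6 Proof of Proposition 3.6

Write $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. An edge $a\to b$ is **covered** if $\mathrm{pa}(b)=\mathrm{fa}(a)$. Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995). Among the DAGs equivalent to $\hat G$, choose $G^*$ to minimize the size of
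$$U=\{v:\mathrm{pa}_{G^*}(v)\ne\mathrm{pa}_G(v)\}.$$

Form a directed multigraph whose vertices are the subsets of $V$. For each $v\in U$, include an **up arc** $\mathrm{pa}_G(v)\to\mathrm{fa}_G(v)$ and a **down arc** $\mathrm{fa}_{G^*}(v)\to\mathrm{pa}_{G^*}(v)$. Let $e(A)$ be the basis vector indexed by $A$. By (6), the vector of in-degrees minus out-degrees is
$$\sum_{Z\in\Pi(G)}m_Z(e)-\sum_{Z\in\Pi(G^*)}m_Z(e).$$
Its $\ell_1$-norm is at most $2^d\delta(G,\hat G)$. The arcs therefore split into closed trails and at most $2^{d-1}\delta(G,\hat G)$ open trails.

We claim that a trail which adds $v$ does not delete $v$ before its next up arc. Otherwise, the up arc of $v$ is followed by the down arcs of $u_1,\dots,u_j$, where $u_j=v$. Then
$$\mathrm{fa}_{G^*}(u_1)=\mathrm{fa}_G(v),\qquad \mathrm{pa}_{G^*}(u_i)=\mathrm{fa}_{G^*}(u_{i+1})\quad(i<j).$$
If $j=1$, this contradicts $v\in U$. If $j>1$, reverse $v\to u_{j-1},\dots,v\to u_1$ in that order. Each edge is covered when it is reversed. Afterwards $v$ has its true parents, and only parent sets of nodes in $U$ have changed. This contradicts minimality and proves the claim.

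Hence, if consecutive up arcs of a trail belong to $v$ and $v'$, then $v\in\mathrm{pa}_G(v')$. A closed trail must contain an up arc and would give a directed cycle in $G$, so there are none. The up arcs of each open trail trace a directed path of $G$, and these paths cover $U$. ∎

### A.7 Proof of Proposition 3.7

Use signs $a,b,z_1,\dots,z_\ell,a',b'$ with uniform reference measures, and put
$$p_0=\prod_{i<\ell}\big(1+\tfrac12z_iz_{i+1}\big),\qquad p=p_0\big(1+\tfrac14z_1(a+b)\big),\qquad p'=p_0\big(1+\tfrac14z_\ell(a'+b')\big).$$
The density $p$ factorizes over $a\to z_1\leftarrow b$ and $z_1\to\dots\to z_\ell$. The density $p'$ factorizes over $a'\to z_\ell\leftarrow b'$ and $z_\ell\to\dots\to z_1$. In each graph, the collider compels every edge. Six parametrizing sets differ, and $p'\le3p$. Each variable enters at most two factors, with values in $[\frac12,\frac32]$, so both laws are $\frac15$-positive.

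For faithfulness, consider the conditional $2\times2$ tables that arise in Definition 2.4. Under $p$, their odds ratios are as follows:

- $9$ for $(z_i,z_{i+1})$;
- $3$ or $25/9$ for $(a,z_1)$, according as $b$ is conditioned on or not, and likewise for $(b,z_1)$;
- $3/4$ for $(a,b)$, given a set that contains $z_1$.

Every entry of these tables is at least $1/100$. By compactness, the mutual informations are at least an absolute constant $\lambda_0>0$. The same holds for $p'$ by symmetry.

Take $m$ independent copies and add isolated fair signs. Then $P'\le3^mP$, which gives part 1. Both $\delta$ and $\Delta$ add over the copies, which gives part 2. Part 3 holds in each copy. ∎

### A.8 Proofs for Section 4

*Proof of Corollary 4.1.* The DAG $G^*$ has the skeleton of $\hat G$, so it is $2d$-local, and $\hat P\in\mathcal N(G^*)$. For $v\in V_0$, the graphs $G$ and $G^*$ have the same term at $v$. Apply (8) to $P$ and $\hat P$. The triangle inequality, Lemma A.1 and (11) then give the first bound, because conditional and interventional kernels agree in a causal DAG.

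For the second bound, write $X_v=f_v(X_{\mathrm{pa}(v)},E_v)$ with independent exogenous variables $E_v$. The joint law of the $E_v$ given selection has divergence at most $K$ from their original product law. So the divergences of its marginals sum to at most $K$. Apply the data-processing inequality to each map $f_v(x_{\mathrm{pa}(v)},\cdot)$. ∎

*Proof of Proposition 4.2.* Let $f_1,\dots,f_m$ be $[0,1]$-valued functions of disjoint sets of observed variables. Each exogenous variable enters at most $\kappa$ of them. Finner's (1992) generalized Hölder inequality and Hoeffding's lemma give
$$\mathrm E_P\,e^{t\sum_i(f_i-\mathrm E_Pf_i)}\le\prod_i\Big(\mathrm E_P\,e^{\kappa t(f_i-\mathrm E_Pf_i)}\Big)^{1/\kappa}\le e^{\kappa t^2m/8}.$$
By the variational formula for divergence, every law $R$ therefore satisfies
$$\sum_i(\mathrm E_Rf_i-\mathrm E_Pf_i)\le\sqrt{\kappa m\,\mathrm{KL}(R\|P)/2}. \tag{13}$$

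Fix $\theta>0$, a set $B$, and $N\in\{P,Q\}$. Call $A\subseteq V\setminus B$ **bad** for $N$ and $B$ if $|A|\le r+2$ and $N_{A\cup B}$ is more than $\theta$ from $P_A\otimes N_B$ in total variation.

Given $m$ disjoint bad sets, apply (13) to $R=N(\cdot\mid x_B)$, with each $f_i$ attaining the total variation distance on its set. Average over $x_B$. The average of $\mathrm{KL}(R\|P)$ is at most $K+|B|\log k$, so
$$m\le\kappa\,(K+|B|\log k)/(2\theta^2).$$

We now use a standard regularity iteration. Start from $B_0=\emptyset$. Obtain $B_{j+1}$ by adding to $B_j$ a maximal disjoint family of bad sets for $P$ and $B_j$, and another such family for $Q$ and $B_j$. Then $B=B_{r+1}$ has size at most $c(k,\kappa,r,\theta)K$.

Let $a,b\notin B$ and $|C|\le r$. The set $C$ misses one of the $r+1$ layers $B_{j+1}\setminus B_j$. By maximality, $A=(\{a,b\}\cup C)\setminus B_j$ is not bad for either law at stage $j$. So, for both choices of $N$, the law of $X_{\{a,b\}\cup C}$ is within $\theta$ of $P_A\otimes N_{C\cap B_j}$.

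Under both product laws, the conditional mutual information equals $I_P(X_a;X_b\mid X_{C\setminus B_j})$. Choose $\theta$ by uniform continuity of conditional mutual information. ∎
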